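# What Is Overshooting Worth to a Polynomial Zerofinder?

Claude

*Autonomous unpublished manuscript*

**1. INTRODUCTION.** If the zeros $\xi_1\le\dots\le\xi_n$ of a polynomial $p$ are all real, then Newton's iterates, started to the left of $\xi_1$, increase to $\xi_1$. They may do so very slowly. An old remedy is to take double steps,

$$x_{k+1}=x_k-2\,\frac{p(x_k)}{p'(x_k)},$$

until $\xi_1$ has been passed, and then to return with ordinary ones [11, sec. 5.5]. Melman and Gragg [9] put this device in a general setting. They obtain the methods of Newton, Ostrowski, and Laguerre, among others, by minimizing the smallest zero subject to one or two constraints supplied by evaluations of $p$. Minimizing the mean of the two smallest zeros instead produces longer steps, which may pass $\xi_1$ but not $(\xi_1+\xi_2)/2$.

Longer steps might only be making up for the information that these methods discard. We therefore ask whether overshooting still helps a zerofinder that keeps *every* constraint it has seen and uses them in the best possible way. If it does, how many zeros must one be prepared to pass?

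We answer both questions for deterministic methods that use exact evaluations at real points to locate $\xi_1$ within $\varepsilon$, when all zeros lie in $[0,1]$. We assume that $n\to\infty$ and $\varepsilon\to0$ with $\log\log(1/\varepsilon)=o(\log n)$, as when $\varepsilon=1/n$. The least worst-case number of evaluations is then $(C+o(1))\log n\,\log(1/\varepsilon)$, with $C$ as in Table 1.

**Table 1.** The optimal constant $C$.

| Evaluation points | Values of $p$, with or without derivatives | Values of $p'/p$ only |
|---|---|---|
| never beyond $\xi_1$ | $2/\pi^2$ | $2/\pi^2$ |
| never beyond $\xi_m$, where $m=n^{\theta+o(1)}$ and $0\le\theta\le\frac12$ | $2(1-\theta)/\pi^2$ | $2/\pi^2$ |
| unrestricted | $1/\pi^2$ | $2/\pi^2$ |

With values of $p$, then, overshooting is worth exactly a factor of two. Permission to pass a bounded number of zeros yields none of this gain, while permission to pass $\sqrt n$ of them yields all of it. With values of $p'/p$ alone, which are the data of the Newton and discrete Laguerre methods, overshooting gains nothing to leading order.

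The closest earlier result is due to Louis and Vempala [7], who reach an extreme zero with $O(\log n\log(1/\varepsilon))$ values of $p$. We know of no published matching lower bound, and the effect studied here cannot be seen from orders of magnitude. Anari, Oveis Gharan, Saberi, and Srivastava [1] give nearly matching bounds when the data are leading coefficients. The test in section 3 is a rational version of their Chebyshev test. The optimality of single Laguerre and discrete Laguerre steps is treated in [13] and [14], and other enlarged Newton steps in [8]. Minimax rates for concave functions, with evaluations allowed on both sides of the root, are found in [12]. Geometrically spaced poles, and the potential theory behind the number $\pi^2$, are familiar from rational approximation [5], [10].

Section 2 fixes the model and section 3 constructs the zerofinders. Section 4 shows how zeros can be hidden from any zerofinder, and section 5 deduces the entries of Table 1.

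**2. PRELIMINARIES.** Let $\mathcal P_n$ be the set of monic polynomials of degree $n$ with zeros $0\le\xi_1\le\dots\le\xi_n\le1$. As in [9], we write

$$\beta_x=\frac{p'(x)}{p(x)}=\sum_{j=1}^n\frac1{x-\xi_j}.$$

A *zerofinder* is a deterministic procedure that is given $n$, $\varepsilon$, and the trace $\sum_j\xi_j$. It makes evaluations at adaptively chosen real points and, for every $p\in\mathcal P_n$, returns a number within $\varepsilon$ of $\xi_1$. Memory and exact arithmetic are free. The trace is included because the improved Newton method of [9] uses it. Our own methods do not need it.

We consider three kinds of evaluation at a point $x$, each returning one number:

- *Values:* the number $p(x)$.
- *Hermite data:* the first of $p(x),p'(x),p''(x),\dots$ not yet returned at $x$.
- *Newton data:* the number $\beta_x$, understood to be $\infty$ if $p(x)=0$.

A zerofinder has *depth* $m$ if, for every $p\in\mathcal P_n$, it evaluates only at points $x\le\xi_m$. Depth $1$ forbids overshooting, and depth $\infty$ means that there is no restriction. We denote the least worst-case number of evaluations at depth $m$ by $N_m^{\rm val}$, $N_m^{\rm Her}$, or $N_m^{\beta}$, according to the data. Clearly $N_m^{\rm Her}\le N_m^{\rm val}$.

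Logarithms are natural, and $L=\log(1/\varepsilon)$. All of our constants come from the even function

$$g(u)=\log\coth\frac{|u|}4=2\sum_{j=1,3,5,\dots}\frac{e^{-j|u|/2}}{j}.$$

It is positive, decreases for $u>0$, and satisfies

$$\int_0^\infty g=\frac{\pi^2}2,\qquad |g'(u)|\le\frac1{|u|},\qquad g(u-v)=\log\left|\frac{e^{u/2}+e^{v/2}}{e^{u/2}-e^{v/2}}\right|. \tag{1}$$

We need two facts about a rational function $R$ that is finite at infinity and whose poles, counted with multiplicity, are among $t_1,\dots,t_l$.

For the first, suppose that the $t_i$ are real and nonzero, and put $u_i=\log|t_i|$. For $z=e^{u+i\varphi}$ with $0<\varphi\le\pi$, let $\omega=e^{(u+i\varphi)/2}$. Let $\mu_z$ be the probability measure on $\mathbb R$ with density $\operatorname{Im}\omega/(\pi|\sigma-\omega|^2)$. Then

$$\log|R(z)|\le\int\log|R(\sigma^2)|\,d\mu_z(\sigma)+G(u),\qquad G(u)=\sum_{t_i<0}g(u-u_i). \tag{2}$$

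This follows from the Poisson–Jensen formula for $R(\sigma^2)$ in the upper half-plane. A pole $ib$, with $b=|t_i|^{1/2}$, contributes $\log|(\omega+ib)/(\omega-ib)|$. For fixed $|\omega|$ this is largest when $\omega$ is imaginary, where it equals $g(u-u_i)$.

The second fact is a weakened form of the Bernstein inequality of Borwein and Erdélyi [3]. If no $t_i$ lies on the circle $|z|=a$, or on the real line, respectively, then at points $z$ of that circle and at real points $\sigma$,

$$a|R'(z)|\le\max_{|\zeta|=a}|R(\zeta)|\sum_i\frac{\big||t_i|^2-a^2\big|}{|t_i-z|^2},\qquad |R'(\sigma)|\le\sup_{\mathbb R}|R|\sum_i\frac{2|\operatorname{Im}t_i|}{|t_i-\sigma|^2}. \tag{3}$$

**3. ZEROFINDERS.** Fix an integer $W\ge3$, let $s$ be $1$ or $2W$, and put

$$\delta=1/W,\qquad\rho=\int_\delta^Wg .$$

Then $3e^{-W}\le1-e^{-\delta}$, and $\rho\to\pi^2/2$ as $W\to\infty$. In this section, implied constants and the meaning of "large" depend only on $W$.

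**The evaluation points.** We keep an upper bound $c$ on $\xi_1$ and evaluate at points $x<c$ for which the numbers $\log(c-x)$ are evenly spread, with density $\kappa$. Since $c$ keeps decreasing, old points must remain useful for its new values. A lattice of the kind used in cubature [4] arranges this. For $x=i+j\sqrt2$ with integers $i,j$, write $x^*=i-j\sqrt2$, and define

$$X(c)=\{x\in\mathbb Z[\sqrt2]:\ x<c,\ |x^*|(c-x)\le\sqrt2\,\kappa\}.$$

**Lemma 1.** *For $\kappa\ge1$, $r>0$, and $0\le v\le1$, the number of $x\in X(c)$ with $r\le c-x<re^v$ is $\kappa v+O(\sqrt\kappa)$, uniformly in $c$, $r$, and $v$.*

**Proof.** The points $(x,x^*)$ form a lattice of covolume $2\sqrt2$, and we are counting those in a region of area $2\sqrt2\,\kappa v$. Multiplying $x$, $c$, and $r$ by the unit $3+2\sqrt2$ divides $x^*$ by the same number, so it preserves the count. We may therefore assume that $\sqrt\kappa\le r<6\sqrt\kappa$. The boundary of the region then has length $O(\sqrt\kappa)$ and meets $O(\sqrt\kappa)$ cells of the lattice. ∎

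Each step of our methods uses a set

$$X(c,d)=\{x\in X(c):\ d\le c-x<e^{3W}d\}.$$

Suppose that a run of steps leads from $(c_0,d_0)$ to $(c_1,d_1)$, with $\kappa$ fixed, $c$ nonincreasing, and $c-d$ nondecreasing. Every point used then belongs to $X(c_1)$ and satisfies $d_1\le c_1-x<e^{3W}d_0$. By Lemma 1, for large $\kappa$ the number of distinct points in the whole run is at most

$$(1+\delta)\,\kappa\,\big(\log(d_0/d_1)+3W+1\big). \tag{4}$$

**The test.** We combine the constraints at the points of $X=X(c,d)$ by means of a Chebyshev–Markov rational function (see [2]):

$$\Phi(t)=\prod_{x\in X}\frac{\sqrt{c-x}+\sqrt{c-t}}{\sqrt{c-x}-\sqrt{c-t}},\qquad\Psi=\frac{\Phi^s+\Phi^{-s}+2}4 .$$

Changing the sign of $\sqrt{c-t}$ inverts $\Phi$, so $\Psi$ is rational in $t$. It is finite at infinity and has poles of order $s$ at the points of $X$, where we give it the value $+\infty$. Put $\tau=(3s|X|)^{-2}$.

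**Lemma 2.** *For large $\kappa$ we have $\Psi\le2$ on $[c-\tau d,\infty)$. Moreover, if $s$ is even or $t\ge c-d$, then $\Psi(t)\ge0$, and for $t=c-e^ud$,*

$$\Psi(t)\ge\tfrac14e^{s\kappa\rho}\quad(-\delta\le u\le2W),\qquad\Psi(t)\ge\tfrac14e^{2s\kappa\rho}\quad(W\le u\le2W). \tag{5}$$

**Proof.** For $t\ge c$ we have $|\Phi|=1$, so $0\le\Psi\le1$. On $[c-\tau d,c]$ each factor of $\Phi$ lies between $1$ and $(1+\sqrt\tau)/(1-\sqrt\tau)\le e^{3\sqrt\tau}$. Hence $1\le\Phi^s\le e$ and $\Psi\le2$ there.

If $t<c$, either hypothesis makes $\Phi^s$ positive, so that $\Psi\ge|\Phi|^s/4$. By (1), $\log|\Phi(t)|=\sum_xg(u-u_x)$, where $c-x=e^{u_x}d$. Apply Lemma 1 to the function $\min(g,\kappa^{1/4})$, whose total variation is $2\kappa^{1/4}$. As $\kappa\to\infty$ we obtain, uniformly in $u$,

$$\frac1\kappa\sum_xg(u-u_x)\ge\int_{-u}^{3W-u}g-o(1).$$

The integral is continuous in $u$. It exceeds $\rho$ on $[-\delta,2W]$ and $2\rho$ on $[W,2W]$. ∎

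The two exponents in (5) are the source of the factor of two. A location ahead of the evaluation points is examined from one side, whereas a location well behind the foremost point is examined from both.

Let $w$ be a rational weight that is positive at the zeros of $p$, and suppose we know that $\sum_jw(\xi_j)\le\Omega$. Except at one stage, we take $w=1$ and $\Omega=n$. Put

$$S=\sum_{j=1}^nw(\xi_j)\Psi(\xi_j).$$

The test at $(c,d)$ *passes* if $S\le3\Omega$ and *fails* if $S>2\Omega$. When both inequalities hold, either verdict is acceptable. A failure implies that some $\Psi(\xi_j)$ exceeds $2$, and hence that $\xi_1<c-\tau d$.

If $p$ vanishes at a point of $X$, then $S=\infty$. Otherwise, for $w=1$, partial fractions express $S$ as a linear combination of $n$ and the moments $\sum_j(x-\xi_j)^{-r}$, where $x\in X$ and $1\le r\le s$. These moments are determined by $p(x),\dots,p^{(s)}(x)$, at a cost of $s+1$ evaluations per point. When $s=1$, the single number $\beta_x$ suffices.

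**The regular method.** Suppose that $\xi_1\in[b,c]$ and that $w\ge1$ on $[b,c]$. Define $\kappa$ by $s\kappa\rho=\log(13\Omega)$ and repeat the following step.

> Test at $(c,d)$, where $d=c-b$. If the test fails, replace $c$ with $c-\tau d$. If it passes, replace $b$ with $c-e^{-\delta}d$.

All terms of $S$ are nonnegative, and by (5) a zero in $[b,c-e^{-\delta}d]$ would contribute at least $13\Omega/4$. The interval therefore continues to contain $\xi_1$, and no evaluation point exceeds $\xi_1$. Since $|X|=O(\kappa)$, the lengths tend to zero geometrically. No step reduces the length by more than half.

**The enhanced method.** Let $s=2W$ and $1\le m\le\sqrt n$. Like the double Newton step, this method moves boldly until it may have overshot, and then changes to regular steps for good.

*First stage.* Take $w=1$ and $\Omega=n$, and define $\kappa$ by

$$s\kappa\rho=\log(13e^{2W}n/m).$$

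Start with $b=y=\Delta=0$ and $c=1$. Repeat the following step until $c-y\le\max(\Delta,\varepsilon)$.

> Test at $(c,d)$, where $d=c-y$. If the test fails, replace $c$ with $c-\tau d$. If it passes, set $b=c-e^Wd$ and $\Delta=e^{-W}d$, and replace $y$ with $y+\Delta$.

We claim that at all times

$$b\le\xi_1\le c,\qquad y\le(\xi_1+\dots+\xi_m)/m, \tag{6}$$

and that from the first pass onward

$$c-b\le e^{2W}\Delta,\qquad\xi_m>y+2\Delta. \tag{7}$$

A failure preserves these statements. When a test is made, either no pass has occurred and $c-b=d$, or (7) holds and $\Delta<d$. In both cases every zero is at least $c-e^{2W}d$.

Now suppose that the test passes. By (5), a zero not exceeding $c-e^Wd$ would contribute at least $(13n/m)^2/4>3n$ to $S$, because $m\le\sqrt n$. Hence the new $b$ is a lower bound on $\xi_1$.

Each zero not exceeding $z=c-e^{-\delta}d$ contributes at least $13e^{2W}n/(4m)$. There are thus fewer than $e^{-2W}m$ such zeros, and each lies within $e^Wd$ of $z$. It follows that $\xi_m>z$, and that the mean of the $m$ smallest zeros is at least $z-e^{-W}d$. Since $3e^{-W}\le1-e^{-\delta}$, the new values of $y$ and $\Delta$ satisfy $y+2\Delta\le z$. This proves the claim.

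All evaluation points are at most $y$. The quantity $d$ decreases geometrically, and never by more than half in one step. Immediately after a pass it exceeds $\Delta$. Its final value is therefore at least $\max(\Delta,\varepsilon)/2$.

*Second stage.* If $\Delta\le\varepsilon$, then $c-b\le e^{2W}\varepsilon$, and by (4) the regular method finishes with $O(\log n)$ evaluations.

Otherwise $c-y\le\Delta$, and (7) gives $\xi_m>c+\Delta$. We run the regular method with $w=1$ until $c-b\le\delta\Delta/2$, again at a cost of $O(\log n)$ evaluations. The inequality $\xi_m>c+\Delta$ persists.

*Third stage.* Fewer than $m$ zeros are now near $[b,c]$, and a weight suppresses the others. Put

$$x_0=b-\frac\Delta2,\qquad J=\lceil\log_2n\rceil,\qquad w(t)=\left(\frac{c-x_0}{t-x_0}\right)^J .$$

Then $w\ge1$ on $[b,c]$. For large $n$ we also have $0<w\le(1+\delta)^J\le n^{2\delta}$ on $[b,\infty)$, and $w\le2^{-J}\le1/n$ on $[c+\Delta,\infty)$. Consequently

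$$\sum_jw(\xi_j)\le(m-1)n^{2\delta}+1\le n^{1/2+2\delta}\le(n/m)^{1+4\delta}.$$

We finish by the regular method, with this fixed weight and $\Omega=(n/m)^{1+4\delta}$. The additional pole of $w\Psi$ requires at most $J+s+1$ evaluations at $x_0$, which are made once.

**Theorem 1 (Regular and Enhanced Methods).** *Let $n\to\infty$ and $\varepsilon\to0$, and let $W$ tend to infinity sufficiently slowly.*

*(a) The regular method with $s=1$ has depth $1$ and uses at most $(2/\pi^2+o(1))L\log n$ evaluations of $\beta_x$.*

*(b) Uniformly for $1\le m\le\sqrt n$, the enhanced method uses at most $(2/\pi^2+o(1))L\log(n/m)$ evaluations, none of them to the right of $(\xi_1+\dots+\xi_m)/m$. It can be carried out with Hermite data or with values alone.*

**Proof.** First keep $W$ fixed. For (a), start from $[0,1]$ with $w=1$ and stop when $c-b\le\varepsilon$. By (4), the cost is at most $(1+\delta)\rho^{-1}\log(13n)\,(L+O(1))$.

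For (b), the position of the evaluation points follows from (6). The quantities $\log(d_0/d_1)$ for the first and third stages add up to at most $L+O(1)$. By (4), the cost with Hermite data is at most

$$\frac{s+1}s\cdot\frac{(1+\delta)(1+4\delta)}\rho\,\big(\log(n/m)+O(1)\big)\,L+O(\log n).$$

Both bounds follow on letting $W$ grow, since $\log(n/m)\ge\frac12\log n$.

It remains to dispense with derivatives. A test requires $S$ only to within $\Omega/2$. For given $n,\varepsilon,m,W$, only finitely many tests can occur over all sequences of verdicts. A sufficient accuracy for the moments is therefore known in advance.

At each point $x$ we first evaluate $p(x)$. If it is zero, nothing more is needed. If not, it tells us how accurately the derivatives must be known. The first $r$ derivatives can be obtained to this accuracy by differences from $p(x-h),\dots,p(x-rh)$ with $h>0$ small enough, because all derivatives of members of $\mathcal P_n$ have known bounds on bounded sets. The bound on the count is unchanged, and the new points lie to the left of $x$. ∎

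**4. HIDDEN ZEROS.** From now on we assume that

$$n\to\infty,\qquad L\to\infty,\qquad\log L=o(\log n), \tag{8}$$

and that $n$ and $L$ are large enough for the estimates that follow. All of our lower bounds come from running a zerofinder on one polynomial.

**The test polynomial.** We use the change of variable

$$x(t)=\frac23-\frac1{3(1+t)},$$

with inverse $t(x)$. It maps $[0,\infty]$ onto $[\frac13,\frac23]$ and sends $-1$ to infinity. It maps every real $t$ outside $[-2,-\frac12]$ into $(0,1)$. Moreover,

$$0<x(-e^u)<\tfrac13-2\varepsilon\qquad(2-L\le u\le-1). \tag{9}$$

Put

$$k=\lceil L\log n\rceil,\qquad\eta=k^{-6},\qquad\Gamma=\{e^{j\eta}:j\in\mathbb Z,\ |j\eta|\le3k\},\qquad M=\left\lfloor\frac n{2|\Gamma|+2}\right\rfloor .$$

By (8), $k=n^{o(1)}$ and $M=n^{1-o(1)}$. Let $p_*\in\mathcal P_n$ have a zero of multiplicity $2M$ at $x(c)$ for each $c\in\Gamma$. Its remaining zeros are placed at $\frac13$ and $\frac23$, at least $M$ at each. Its smallest zero is $\frac13$.

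Consider at most $k-2$ evaluations of $p_*$. We associate with them a list of *nodes* $t_1,\dots,t_l$, where $l\le k$. The list contains $t(x)$ for each evaluation at a point $x$ with $p_*(x)\ne0$. It also contains $-1$ twice, to account for the leading coefficient and the trace. For Newton data we delete repetitions. The nodes are finite and nonzero, and none is in $\Gamma$. We define $u_i$ and $G$ as in (2).

A polynomial $q\in\mathcal P_n$ *imitates* $p_*$ if it has the same trace and gives the same answers to these evaluations.

**Hermite data.** The first lemma shows that the positive nodes, which lie among the zeros of $p_*$, can be neglected.

**Lemma 3.** *Let $R$ be a real rational function, finite at infinity, whose poles, counted with multiplicity, are among the nodes. Let $a=e^u$, where $|u|\le k$ and $|u-u_i|\ge1/k$ for all $i$. Then*

$$\max_{|z|=a}|R(z)|\le2e^{1+G(u)}\max_\Gamma|R| .$$

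**Proof.** We may assume that $R$ is not constant and that $\max_\Gamma|R|=1$. Let $z=ae^{i\varphi}$ with $1/(6k^2)\le\varphi\le\pi$, and put $\chi=\sin(\varphi/2)\ge1/(19k^2)$.

For real $\sigma$ we have $|\sigma-\omega|\ge\chi\max(\sqrt a,|\sigma|)$. The density of $\mu_z$ is therefore at most

$$\frac{\sqrt a}{\pi\chi\max(a,\sigma^2)}\le\frac1{\pi\chi|\sigma|}.$$

Call a component of $[0,\infty)\setminus\Gamma$ a *gap*. The set of $\sigma$ for which $\sigma^2$ lies in a given gap has $\mu_z$-measure at most $\eta/(\pi\chi)$ if the gap is between two points of $\Gamma$. For the two end gaps the measure is at most $2e^{-k}/(\pi\chi)$. Both bounds are less than $\eta/\chi$.

If $|R|>1$ somewhere in a gap, then the closure of that gap contains a solution of $R=\pm1$. There are at most $2k$ solutions, and hence at most $4k$ such gaps. So $v(\sigma)=\log^+|R(\sigma^2)|$ vanishes outside a set of measure at most $4k\eta/\chi\le76k^{-3}$.

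The map $\sigma\mapsto(\sigma-\omega)/(\sigma-\bar\omega)$ carries $\mu_z$ to the uniform measure on the unit circle. It turns $\log|R(\sigma^2)|$ into a constant plus at most $4k$ terms $\pm\log|e^{i\psi}-\zeta|$. The Fourier series of such a term shows that its variance is at most $\frac12\sum_{j\ge1}j^{-2}<1$. Taking the positive part does not increase variance, so $v$ has variance at most $16k^2$. By the Cauchy–Schwarz inequality, its mean $E$ satisfies

$$E^2\le76k^{-3}(16k^2+E^2).$$

Thus $E\le1$ for large $k$, and (2) gives $|R(z)|\le e^{1+G(u)}$. The same bound holds at $\bar z$.

Finally, let $A$ be the maximum of $|R|$ on the whole circle. By (3),

$$\left|\frac{d}{d\varphi}R(ae^{i\varphi})\right|\le A\sum_i\coth\frac{|u-u_i|}2\le3k^2A .$$

On the remaining arc $|\varphi|<1/(6k^2)$ we therefore have $|R|\le e^{1+G(u)}+A/2$. Hence $A\le2e^{1+G(u)}$. ∎

**Lemma 4.** *Consider Hermite data. Let $a=e^u\in\Gamma$, where $-k\le u\le-1$ and $|u-u_i|\ge1/k$ for all $i$. If $m$ is a positive even integer and*

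$$m\,e^{G(u)}\le\eta M/100,$$

*then $p_*$ is imitated by a polynomial whose $m$ smallest zeros equal $x(-a)$.*

**Proof.** Put $\theta=m/M\le\frac12$ and $f(t)=|(t-a)/(t+a)|^\theta$ for real $t\ne\pm a$. With $\zeta=(z-a)/(z+a)$ and principal powers, $f$ extends analytically to $|z|<a$ as $f_-=(-\zeta)^\theta$, and to $|z|>a$ as $f_+=\zeta^\theta$. On the circle $z=ae^{i\varphi}$ we have

$$|f_--f_+|\le\pi\theta\,|\tan(\varphi/2)|^\theta,$$

and the mean of $|\tan(\varphi/2)|^\theta$ is $\sec(\pi\theta/2)\le\sqrt2$. The singularity at $-a$ is integrable and $f_+(\infty)=1$. Cauchy's formula therefore gives, for $t$ on either side of the circle,

$$f(t)-1=\frac1{2\pi i}\oint_{|z|=a}\frac{f_-(z)-f_+(z)}{z-t}\,dz. \tag{10}$$

The *jet* of a function is the vector in $\mathbb R^l$ of its values and successive derivatives at the nodes, taken according to their multiplicities. Let $\lambda$ be a real linear functional of the jet, and let $R(z)$ be the result of applying $\lambda$ to the function $t\mapsto z/(t-z)$. Lemma 3 applies to $R$, so (10) yields

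$$|\lambda(f-1)|\le\sqrt2\,\pi\theta\max_{|z|=a}|R|\le25\,\theta e^{G(u)}\max_\Gamma|R|\le\frac\eta4\max_\Gamma|R| .$$

The last expression is the maximum of $\lambda$ over the jets of the functions $\sum_{c\in\Gamma}w_c\,c/(t-c)$ with $\sum|w_c|\le\eta/4$. These jets form a compact convex set. Since $\lambda$ is arbitrary, that set contains the jet of $f-1$. In other words, some function

$$h(t)=1+\sum_{c\in\Gamma}\frac{w_c\,c}{t-c},\qquad\sum_c|w_c|\le\frac\eta4,$$

has the same jet as $f$.

At the points $t=e^{(j+1/2)\eta}$ we have $|c/(t-c)|\le1/(1-e^{-\eta/2})<4/\eta$, so $h>0$ there. Let $D(t)=\prod_{c\in\Gamma}(t-c)$. The polynomial $Dh$ has the same degree as $D$ and the same signs at these points. All of its zeros are therefore real and positive.

Now define

$$H(t)=h(t)^M\left(\frac{t+a}{t-a}\right)^m,\qquad q(x)=p_*(x)\,H(t(x)).$$

The poles of $H$ lie in $\Gamma$ and have order at most $M+m$. Hence $q$ is a polynomial that vanishes to order at least $M-m\ge k$ at every zero of $p_*$. Evaluations at those points return $0$ for both polynomials.

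Because $m$ is even, $H=(h/f)^M$ near each node. Thus $H-1$ vanishes at the nodes with their multiplicities, and the other evaluations agree as well. The double node $-1$ gives $q/p_*=1+O(x^{-2})$ at infinity, so $q$ is monic of degree $n$ and has the right trace. Finally, $q$ has an $m$-fold zero at $x(-a)\in(0,\frac13)$, and its other zeros lie in $[\frac13,\frac23]$. ∎

**Newton data.** Here more can be hidden, because two zeros placed tightly around a point can give $\beta_x$ any value there.

**Lemma 5.** *Consider Newton data. Let $u\in[-k,-1]$ and $u'\in[1,k]$ be different from all $u_i$. Call a node* outer *if it lies in $(-e^{u'},-e^u)$, and* inner *otherwise. Suppose that*

$$\sum_{\rm outer}g(u-u_i)\le B,\qquad\sum_{\rm outer}g(u'-u_i)\le B,\qquad e^B\le\frac{\eta M}{200k^2}.$$

*Then $p_*$ is imitated by polynomials having a zero arbitrarily close to $x(-e^u)$.*

**Proof.** We first match the data at the outer nodes, of which $-1$ is one. Let $\mathcal F$ be the real span of the functions $1/(t-t_i)$ with $t_i$ outer. For $R\in\mathcal F$, put $\|R\|=\max_{t\ge0}|R(t)|$ and $\psi(v)=R(e^v)$. By (2) and the monotonicity of $g$,

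$$|R(z)|\le e^B\|R\|\qquad\text{for real }z\notin(-e^{u'},-e^u). \tag{11}$$

Apply the second inequality in (3) to $R(\sigma^2)$ and then to $\sigma^2R'(\sigma^2)$. This gives

$$|\psi'(v)|\le\|R\|\sum_{\rm outer}\operatorname{sech}\frac{v-u_i}2,\qquad|\psi''(v)|\le2k^2\|R\| .$$

Since $\psi(+\infty)=0$, we have $\|R\|\le\int_{\mathbb R}|\psi'|$. Outer nodes satisfy $|u_i|\le k$, so the range $|v|>3k$ contributes at most $8ke^{-k}\|R\|$ to this integral. Hence $|\psi'(v)|\ge\|R\|/(7k)$ for some $v\in[-3k,3k]$.

Call $c\in\Gamma$ *free* if $[ce^{-\eta/3},ce^{\eta/3}]$ contains no node. At most $k$ points of $\Gamma$ are not free, so some free $c$ satisfies $|\log c-v|\le(k+1)\eta$. The bound on $\psi''$ then gives

$$\|R\|_*:=\max_{c\ \rm free}|\psi'(\log c)|\ge\frac{\|R\|}{8k}. \tag{12}$$

Give $\mathcal F^*$ the norm dual to $\|\cdot\|_*$. For vectors $\mathbf v=(v_c)$ indexed by the free points, define $T\mathbf v$ and $T_0\mathbf v$ in $\mathcal F^*$ by

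$$(T\mathbf v)(R)=\sum_c\big(R(ce^{v_c})-R(c)\big),\qquad(T_0\mathbf v)(R)=\sum_cv_c\,\psi'(\log c).$$

By duality, $T_0$ maps the unit ball of $\ell^1$ onto the unit ball of $\mathcal F^*$. On the ball $\|\mathbf v\|_1\le\eta/3$, the map $T-T_0$ has Lipschitz constant at most $16k^3\eta/3\le\frac12$.

It follows, as in Graves's theorem [6], that $T\mathbf v=\Lambda$ has a solution in this ball whenever $\|\Lambda\|\le\eta/6$. Indeed, start at $\mathbf v=0$ and repeatedly add a $T_0$-preimage of least norm of the residual $\Lambda-T\mathbf v$. Each addition at least halves the residual, and the norms of the corrections total at most $\eta/3$.

Form a list $z_1,\dots,z_{2l}$ that contains each inner node twice and $-e^u$ once, and is completed with distinct positive numbers that are not nodes. Put

$$\Lambda(R)=\frac1M\sum_{\nu=1}^{2l}\big(R(1)-R(z_\nu)\big).$$

By (11) and (12), $\|\Lambda\|\le32k^2e^B/M\le\eta/6$. Let $\mathbf v$ solve $T\mathbf v=\Lambda$ in the ball above.

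We obtain $q_0$ from $p_*$ by moving $M$ zeros from $x(c)$ to $x(ce^{v_c})$ for each free $c$, and $2l$ zeros from $x(1)$ to the points $x(z_\nu)$. Every zero of $p_*$ is still a zero of $q_0$. For each $R\in\mathcal F$, the sum $\sum_jR(t(\xi_j))$ is unchanged. As functions of $t$, both $x(t)$ and $1/(x(t_i)-x(t))$, for outer $t_i\ne-1$, differ from members of $\mathcal F$ by constants. So $q_0$ has the right trace and gives the right answers at the outer nodes.

To correct the answers at the inner nodes, write $q_0=AC$, where $A(x)=\prod_\nu(x-x(z_\nu))$. Consider the $l-1$ points $x_i=x(t_i)$ with $t_i\ne-1$. Since only free points were shifted, $C$ vanishes at none of them. Choose a real polynomial $r$ of degree at most $2l-3$ with $r=r'=0$ at the outer points, and with

$$r(x_i)=-A''(x_i),\qquad\frac{r'(x_i)}{r(x_i)}=\frac{p_*'(x_i)}{p_*(x_i)}-\frac{C'(x_i)}{C(x_i)}$$

at the inner points.

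For small $\tau>0$, each simple zero of $A$ persists as a nearby real zero of $A+\tau r$. Each double zero splits into two real ones, because of the sign of $r(x_i)$. Thus $q=(A+\tau r)C$ belongs to $\mathcal P_n$. Its trace and its answers at the outer points are those of $q_0$, and it vanishes at every zero of $p_*$. At an inner point $A=A'=0$, so

$$\frac{q'}q=\frac{r'}r+\frac{C'}C=\frac{p_*'}{p_*}.$$

Hence $q$ imitates $p_*$. As $\tau\to0$, one of its zeros tends to $x(-e^u)$. ∎

**5. OVERSHOOTING THEOREMS.** A place to hide zeros is now found by averaging. In general, each evaluation contributes at most $\int_{\mathbb R}g=\pi^2$ to the integral of $G$. If it counts on one side only, it contributes at most half as much.

**Theorem 2 (Values and Hermite Data).** *Under assumption (8), and uniformly for $m\in\{1,\dots,n,\infty\}$, both $N_m^{\rm val}$ and $N_m^{\rm Her}$ equal*

$$\left(\frac2{\pi^2}+o(1)\right)\log\frac n{\min(m,\sqrt n)}\ \log\frac1\varepsilon .$$

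*In particular, $N_1^{\rm val}/N_\infty^{\rm val}\to2$ and $N_1^{\rm Her}/N_\infty^{\rm Her}\to2$.*

**Proof.** The upper bound is Theorem 1(b), applied with $\min(m,\lfloor\sqrt n\rfloor)$. For the lower bound, run a zerofinder with Hermite data on $p_*$, and let $N$ be the number of evaluations it makes. We may assume that $N\le k-2$, since otherwise there is nothing to prove.

Let $I$ be the set of points of $[3-L,-2]$ at distance at least $2/k$ from every $u_i$. Its measure is at least $L-9$. By (1), some point of $I$ satisfies $G\le\pi^2(N+2)/(L-9)$. Round this point to the nearest multiple $u$ of $\eta$. The rounding crosses no $u_i$, leaves $|u-u_i|\ge1/k$, and changes $G$ by at most $k^2\eta\le1$.

If $2e^{G(u)}\le\eta M/100$, then Lemma 4 and (9) give an imitator of $p_*$ whose smallest zero is less than $\frac13-2\varepsilon$. The zerofinder returns the same number for both polynomials, and it cannot be right for both. Therefore

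$$\frac{\pi^2(N+2)}{L-9}+1\ge\log\frac{\eta M}{200}=(1-o(1))\log n .$$

This settles the case $m\ge\sqrt n$.

Now let the depth be $m\le\sqrt n$, and let $m'$ be the even member of $\{m,m+1\}$. We apply the same averaging and rounding to

$$G^+(u)=\sum_{t_i<0,\ u_i>u}g(u-u_i),$$

whose integral is at most $\pi^2(N+2)/2$. This gives a point $u$ with

$$G^+(u)\le\frac{\pi^2(N+2)}{2(L-9)}+1.$$

Put $y=x(-e^u)$, which is not an evaluation point. Consider the evaluations made before the first one to the right of $y$, or all of them if there is no such evaluation. Their nodes lie in $[-1,-e^u)$. For these nodes, the quantity $G(u)$ is at most $G^+(u)$.

If $m'e^{G^+(u)}\le\eta M/100$, then Lemma 4 gives a polynomial $q$ that imitates $p_*$ on these evaluations and has $\xi_1=\dots=\xi_m=y$. When run on $q$, the zerofinder either goes on to evaluate to the right of $\xi_m$, or stops with the answer it gave for $p_*$. Neither is allowed. Hence

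$$\frac{\pi^2(N+2)}{2(L-9)}+1\ge\log\frac{\eta M}{200\,m}=(1-o(1))\log\frac nm .\qquad∎$$

**Theorem 3 (Newton Data).** *Under assumption (8), and uniformly for $m\in\{1,\dots,n,\infty\}$,*

$$N_m^\beta=\left(\frac2{\pi^2}+o(1)\right)\log n\ \log\frac1\varepsilon .$$

*In particular, $N_1^\beta/N_\infty^\beta\to1$.*

**Proof.** The upper bound is Theorem 1(a). For the lower bound, run an unrestricted zerofinder on $p_*$. As before, we may assume that it makes $N\le k-2$ evaluations. Put

$$B=\frac{\pi^2(N+1)}{2(L-5)}.$$

By (1) there are points $u\in[3-L,-2]$ and $u'\in[2,L-3]$, different from all $u_i$, such that

$$\sum_{t_i<0,\ u_i>u}g(u-u_i)\le B,\qquad\sum_{t_i<0,\ u_i<u'}g(u'-u_i)\le B .$$

Both sums include all the outer nodes. If $e^B\le\eta M/(200k^2)$, then Lemma 5 and (9) give an imitator with a zero below $\frac13-2\varepsilon$, which contradicts the correctness of the zerofinder. Hence $B\ge(1-o(1))\log n$. ∎

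**Remark.** The enlarged steps in [9] are controlled by a mean of the smallest zeros. Theorem 2 remains true if depth $m$ is redefined to mean that no evaluation point exceeds $(\xi_1+\dots+\xi_m)/m$, because the enhanced method obeys this stricter rule. The case $m=2$ is the guarantee obtained in [9], and it leaves the optimal constant at $2/\pi^2$. This is consistent with the savings observed there, which compare a particular iteration with its own enlarged version.

**6. CONCLUSION.** For deterministic zerofinders with exact real evaluations, and in the range (8), we have found the leading term of the worst-case cost at every depth of overshooting. With values of $p$, overshooting halves the cost, and the full saving requires depth at least $n^{1/2-o(1)}$. With values of $p'/p$, it saves nothing to leading order. The results are asymptotic, and we make no claim about the speed or numerical stability of our methods at moderate degree. We have not determined whether randomization or complex evaluation points change the constants.
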